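\documentclass[twocolumn]{autart}

\usepackage{amsmath, amssymb}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}

\begin{frontmatter}

\title{Distributed Algorithm and Complexity Bounds for Finite-Horizon Global Optimal Control of Nonlinear Multi-Agent Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how the communication graph governs the work needed to compute globally optimal controls for $N$ nonlinear agents with private dynamics. The agents are control-affine, of fixed dimension, with bounded first and second derivatives. The horizon is fixed, and a quadratic cost couples neighboring states on a known graph of bounded degree. Inputs are bounded, unless the graph has polynomial growth. No convexity, weak coupling or differentiability of the value function is assumed. We give a distributed algorithm, in which each agent evaluates only its own model, that comes within $N^{-a}$ of the global optimal cost for any fixed $a$. Its worst-case time is $N^{O(\log N/\log\log N)}$ on chains, $\exp\exp O(\sqrt{\log N})$ on trees and $\exp(N^{1/2+o(1)})$ on square grids. For large $a$, and under the randomized Exponential Time Hypothesis, these three rates are optimal, even for centralized algorithms and four-dimensional agents. On every graph of bounded degree, the algorithm and the hardness reduction are governed, up to fixed powers, by one quantity: the treewidth times an explicit measure of growth.
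\end{abstract}

\end{frontmatter}

\section{Introduction}

Vehicle platoons and robot teams consist of many small nonlinear systems that share one performance index. Their global optimal controller is described by a Hamilton-Jacobi-Bellman (HJB) equation in the joint state. Solving it on a grid takes time exponential in the number $N$ of agents \cite{Bellman}, and requires all models to be collected in one place.

Much work has sought to exploit the sparsity of the network instead.
\cite{Motee} studied the spatial decay of optimal linear quadratic controllers.
\cite{Shin} proved decay of sensitivity near local solutions of graph-structured nonlinear programs under second-order conditions.
\cite{GS} obtained decay around the zero solution for decoupled nonlinear dynamics with a quadratic cost.
\cite{Sperl} built separable approximations of value functions that are assumed to have decaying sensitivity.
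\cite{Ding} developed message-passing iterations for graph-structured nonlinear programs.
Closest to our setting, \cite{Li} asked for the global optimal controller of affine nonlinear agents with private dynamics, and proposed a distributed approximation of the HJB equation. That work assumes a continuously differentiable HJB solution and gives no bound on the running time.

Other methods address nonconvexity directly.
\cite{Houska} gave a branch-and-bound method for global optimal control.
\cite{How} approached multi-robot coordination through tree search.
\cite{BM} approximated polynomial programs at a cost exponential in the treewidth. However, discretizing time into $H$ steps turns even a chain of agents into an $N\times H$ grid, whose treewidth is $\min\{N,H\}$.
On the negative side, \cite{PT} proved hardness results for discrete decentralized control problems, which do not cover smooth dynamics on a fixed horizon.

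To our knowledge, the question behind \cite{Li} has therefore remained open: on which networks can the agents compute the global optimum without the curse of dimensionality, and at what cost?

In this paper, we address this question for a fixed horizon and agent dimension, a graph of bounded degree, uniformly $C^2$ dynamics and a block-diagonal input weight. Inputs are bounded, unless the graph has polynomial growth. The answer involves the treewidth $w$ and an \emph{effective number of agents} $d$, defined in \eqref{eq:d}. The contributions are as follows.

(1) A distributed algorithm reaches the global optimal cost within $\varepsilon\le1$ in time $(N/\varepsilon)^{O(wd^2)}$, for every instance of the class (Theorem \ref{thm:alg}). On every graph, $d\le\exp O(\sqrt{\log(N/\varepsilon)})$.

(2) Conversely, once $\varepsilon$ is below a fixed negative power of $N$, the problem on any given graph encodes 3-colorability on $c(wd)^{c}\log(N/\varepsilon)$ vertices, for a constant $c>0$ (Theorem \ref{thm:hard} and \eqref{eq:both}).

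(3) For $\varepsilon=N^{-a}$ with $a$ large, and under the randomized Exponential Time Hypothesis (ETH), the complexity is $N^{\Theta(\log N/\log\log N)}$ on chains, $\exp\exp\Theta(\sqrt{\log N})$ on binary trees and $\exp(N^{1/2+o(1)})$ on square grids (Corollary \ref{cor:three}). The lower bounds use four-dimensional agents and apply to centralized algorithms as well.

The algorithm does not rely on decay of sensitivity. An optimal initial costate may depend discontinuously on a remote agent. But once the initial costates are given, the optimality system is an initial value problem, in which influence spreads slowly. Each agent can therefore list few trajectories, one of which is nearly optimal.

Several tools are classical. We use waveform relaxation \cite{WR}, the factorial propagation bound known for lattice dynamics \cite{MPPT}, the zigzag nets of \cite{KT}, and nonserial dynamic programming \cite{BB} in distributed form \cite{DPOP}. The reduction uses the idea of flat parametrization \cite{Flat} and standard grouping and grid encodings \cite{Cygan}.

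The paper is organized as follows. Section \ref{sec2} states the problem, and Section \ref{sec3} describes the global optimum. Section \ref{sec4} contains the algorithm and the lower bounds. Section \ref{sec5} treats unmanned ground vehicles (UGVs). The longer proofs are in the Appendix.

We use the following notation. A prime denotes transposition, $\|\cdot\|$ is the Euclidean norm, $|\cdot|$ is the maximum norm, and $\log$ is the natural logarithm. The graph $\mathcal G=(\mathcal V,\mathcal E)$ is undirected and connected, with $\mathcal V=\{1,\dots,N\}$, $N\ge2$, and degrees at most $\Delta$. Its unweighted Laplacian is $\mathcal L$, and its treewidth is $w$, so that $w=1$ for trees. The neighbors of $i$ form the set $\mathcal N_i$. The agents within distance $r$ of $i$ form the ball $\mathcal B_r(i)$, and $\beta(r)=\max_i\#\mathcal B_r(i)$.

\section{Problem formulation}\label{sec2}

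As in \cite{Li}, agent $i$ obeys
\begin{align}\label{eq:sys}
\dot x_i=f_i(x_i)+g_i(x_i)u_i,\qquad x_i(0)=x_{i0},
\end{align}
with $x_i(t)\in\mathbb R^n$. The input is square integrable and takes values in $\mathbb U=\{v\in\mathbb R^m:|v|\le u_{\max}\}$, where $0<u_{\max}\le\infty$. With $x$ and $u$ the stacked state and input, the cost is
\begin{align}\label{eq:cost}
J(u)=\frac12\int_0^T(x'Qx+u'Ru)\,dt .
\end{align}
Here $Q$ is symmetric positive semi-definite, and its block $Q_{ij}$ vanishes unless $j=i$ or $j\in\mathcal N_i$. The matrix $R=\mathrm{diag}\{R_1,\dots,R_N\}$ is symmetric positive definite. Let $J^*=\inf J$.

\begin{assumption}\label{ass}
For some $L\ge1$ the following hold.

(a) The functions $f_i,g_i$ are $C^2$. Their first and second partial derivatives, and $\|f_i(0)\|$, $\sup\|g_i\|$, $\|x_{i0}\|$, $\|Q_{ij}\|$, $\|R_i\|$, $\|R_i^{-1}\|$, are bounded by $L$.

(b) Either $u_{\max}<\infty$, or $\beta(r)\le L(1+r)^L$ for all $r$.
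\end{assumption}

Constants such as $C$ depend only on $n,m,T,L,\Delta,u_{\max}$, and may change from line to line.

\textbf{Information Structure:}
The graph and the constants just listed are public. Only agent $i$ has access to $x_{i0}$, $f_i$, $g_i$, $R_i$ and the $i$th block row of $Q$. Messages travel along edges of $\mathcal G$.

\begin{problem}\label{prob}
Given $\varepsilon>0$, compute under this information structure piecewise constant admissible inputs $u_1,\dots,u_N$ such that $J(u)\le J^*+\varepsilon$.
\end{problem}

Time means the total number of bit operations of all agents, including communication. The data, and the values and Jacobians of $f_i,g_i$, can be read at a cost polynomial in the number of digits requested.

For $0<\eta\le1/2$, define the effective number of agents by
\begin{align}\label{eq:d}
d(\eta)=\max_{r=1,2,\dots}\ \min\{\beta(r),\ \eta^{-1/r}\}.
\end{align}
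This function is nonincreasing, and $2\le d(\eta)\le\min\{N,1/\eta\}$. Directly from the definition,
\begin{align}\label{eq:dscale}
d(\eta/C)\le C\,d(\eta),\qquad d(\eta^{s})\ge d(\eta)^{s},
\end{align}
for $C\ge1$ and for $0<s\le1$ with $\eta^s\le1/2$. Since $\beta(r)\le(\Delta+1)^r$, we also have
\begin{align}\label{eq:dmax}
\log d(\eta)\le\sqrt{\log(\Delta+1)\log(1/\eta)} .
\end{align}

\begin{remark}
The meaning of \eqref{eq:d} will emerge from the lower bound. If $d$ agents share a route in time, their signals lose a power of $d$ in amplitude at each hop. After $r$ hops they remain visible at accuracy $\eta$ roughly when $d^r\le1/\eta$.
\end{remark}

\begin{remark}
No model is transmitted by our algorithm. Its messages do depend on the models, as do those in \cite{Li}, and we claim no secrecy against inference from them.
\end{remark}

\section{Preliminaries on global optimal controller}\label{sec3}

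We work with the characteristics of the HJB equation, which remain meaningful when the value function has kinks. Write $z_i=(x_i,p_i)\in\mathbb R^{2n}$, and let $A_i(x_i,v)$ be the Jacobian of $f_i(x_i)+g_i(x_i)v$ with respect to $x_i$. Define
\begin{align*}
\mu_i(z_i)&=\arg\min_{v\in\mathbb U}\Big\{\tfrac12v'R_iv+p_i'g_i(x_i)v\Big\},\\
F_i(z)&=\begin{pmatrix}f_i(x_i)+g_i(x_i)\mu_i(z_i)\\ -\sum_jQ_{ij}x_j-A_i(x_i,\mu_i(z_i))'p_i\end{pmatrix}.
\end{align*}
Agent $i$ can evaluate $F_i$ from $z_i$ and the states $x_j$, $j\in\mathcal N_i$.

\begin{lemma}\label{lem:pmp}
Under Assumption \ref{ass}, an optimal control exists. There is a constant $\rho\ge1$ such that every optimal control $u^*$, with its state and costate $z^*$, satisfies
\begin{align}\label{eq:pmp}
u_i^*=\mu_i(z_i^*),\quad \dot z_i^*=F_i(z^*),\quad |z_i^*(t)|\le\rho
\end{align}
for all $i$ and almost all $t\in[0,T]$.
\end{lemma}
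\textit{\textbf{Proof.}} See Appendix \ref{app:pmp}. \hfill $\blacksquare$

Let $\mathcal Z=[-\rho,\rho]^{2n}$. The minimizer $\mu_i$ is an $L$-Lipschitz function of $g_i(x_i)'p_i$ and vanishes at $p_i=0$. Hence there is a constant $K\ge1$ such that $\mu_i$ and $F_i$ are bounded by $K$ and $K$-Lipschitz, in the maximum norm, when every $z_j$ lies in $\mathcal Z$.

\section{Main result}\label{sec4}

We first construct short lists of candidate trajectories, then select from them, and finally prove the lower bounds.

\subsection{Distributed algorithm}

Fix $0<\eta\le1/2$ and integers $r\ge1$, $k\ge0$. Put
\begin{align*}
\delta_l=6\eta+\rho\,d(\eta)^{-l},\qquad l=0,1,\dots,r.
\end{align*}
Let $\mathcal P$ be a grid of at most $(C/\eta)^n$ points that is $\eta$-dense in $[-\rho,\rho]^n$. If $k=0$, let $\mathcal C_l=\{0\}$. If $k\ge1$, split $[0,T]$ into $k$ equal intervals. Then let $\mathcal C_l$ consist of the $4^{nk}$ continuous functions $c:[0,T]\to\mathbb R^{2n}$ with $c(0)=0$ whose coordinates have slope $\pm K\delta_{l-1}$ on each interval.

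A \emph{seed} of agent $i$ is an element
\begin{align*}
(q_i,c_i^1,\dots,c_i^r)\in\Sigma=\mathcal P\times\mathcal C_1\times\dots\times\mathcal C_r .
\end{align*}
It guesses the initial costate and one correction per round. The set $\Sigma$ is public.

Take a uniform time grid with $\lceil KT/\eta\rceil$ steps, and let $\underline t$ be the last grid point not exceeding $t$. Given the seeds, set $z_i^0=0$ and, for $l=1,\dots,r$,
\begin{align}\label{eq:iter}
z_i^l(t)=\Pi\Big[\begin{pmatrix}x_{i0}\\q_i\end{pmatrix}+\int_0^{\underline t}F_i(z^{l-1}(\tau))\,d\tau+c_i^l(\underline t)\Big],
\end{align}
where $\Pi$ clips each coordinate to $[-\rho,\rho]$. The iterates are piecewise constant, so the integral is a finite sum. The bracket is computed by a deterministic rule with error at most $\eta$.

By induction, $z_i^l$ depends only on the seeds in $\mathcal B_{l-1}(i)$. Agent $i$ tabulates it for all values of these seeds, using its own and its neighbors' tables from round $l-1$. Call its last table $\mathcal T_i$.

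With $\Lambda=\log(1/\eta)$ and a sufficiently large constant $C_0$, set
\begin{align*}
r_\eta=\Big\lceil\frac{C_0\Lambda}{\log(2+\Lambda)}\Big\rceil,\qquad
\omega(\eta)=\min\{d(\eta)^2,\beta(r_\eta)\}.
\end{align*}
We choose $(r,k)=(r_\eta,0)$ if $\beta(r_\eta)\le d(\eta)^2$, and otherwise
\begin{align}\label{eq:rk}
r=\lceil\Lambda/\log d(\eta)\rceil,\qquad k=\lceil2KT\,d(\eta)\rceil .
\end{align}

\begin{theorem}\label{thm:list}
Under Assumption \ref{ass}, every table has at most $\eta^{-C\omega(\eta)}$ entries. For every optimal $z^*$ and every agent $i$, some $z_i\in\mathcal T_i$ satisfies
\begin{align*}
\sup_{t\in[0,T]}|z_i(t)-z_i^*(t)|\le C\eta .
\end{align*}
\end{theorem}
\textit{\textbf{Proof.}} See Appendix \ref{app:list}. \hfill $\blacksquare$

For comparison, an $\eta$-net of all trajectories with a given initial value and Lipschitz bound has $\exp\Theta(1/\eta)$ members \cite{KT}.

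Each entry $z_i\in\mathcal T_i$ defines the input $v_i=\mu_i(z_i)$, rounded within $\mathbb U$ to accuracy $\eta$. Let $\xi_i$ be the solution of \eqref{eq:sys} under $v_i$. The dynamics are decoupled, so any choice of one entry per agent is admissible, whether or not the seeds agree. Its cost is
\begin{align}\label{eq:pair}
J(v)=\sum_{i}\phi_i(z_i)+\sum_{\{i,j\}\in\mathcal E}\phi_{ij}(z_i,z_j),
\end{align}
where
\begin{align*}
\phi_i&=\frac12\int_0^T(\xi_i'Q_{ii}\xi_i+v_i'R_iv_i)\,dt,\\
\phi_{ij}&=\int_0^T\xi_i'Q_{ij}\xi_j\,dt .
\end{align*}
On a rooted tree, \eqref{eq:pair} is minimized by letting each agent $i$ send to its parent $j$ the message
\begin{align}\label{eq:msg}
M_i(z_j)=\min_{z_i\in\mathcal T_i}\Big\{&\phi_i(z_i)+\phi_{ij}(z_i,z_j)\nonumber\\
&+\sum_{s\in\mathcal N_i\setminus\{j\}}M_s(z_i)\Big\}.
\end{align}
The root minimizes its own term plus its incoming messages, and the choices are passed back down.

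On a general graph, a tree decomposition of width $w'\le5w+4$ can be found in time $2^{O(w)}N$ \cite{Bod}. It gives an order in which the agents are eliminated. In its turn, agent $i$ adds all current cost tables involving $z_i$ and minimizes over $z_i$. The result involves at most $w'$ other agents, and is forwarded along edges to the first of them in the order \cite{BB}. Algorithm \ref{alg} collects these steps.

\begin{algorithm}
\caption{Distributed global optimal control (agent $i$)}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} own data, $\eta$, $r$, $k$; $z_i^0=0$.
\For{$l=1,\dots,r$}
\State Tabulate \eqref{eq:iter} over the seeds in $\mathcal B_{l-1}(i)$.
\State Send the state components to $\mathcal N_i$.
\EndFor
\State Compute $v_i,\xi_i$ for all entries; send the $\xi_i$ to $\mathcal N_i$.
\State Tabulate $\phi_i$ and $\phi_{ij}$, $j\in\mathcal N_i$.
\State Minimize \eqref{eq:pair} by \eqref{eq:msg}, or by elimination.
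\State \textbf{Output:} the input $v_i$ of the selected entry.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:alg}
Under Assumption \ref{ass} there is a constant $C_1\ge1$ with the following property. For $0<\varepsilon\le N/2$ and $\eta=\varepsilon/(C_1N)$, Algorithm \ref{alg} solves Problem \ref{prob} and computes $J^*$ within $\varepsilon$. Its time is at most $N^C\eta^{-Cw\,\omega(\eta)}$, and in particular at most
\begin{align}\label{eq:time}
N^C(N/\varepsilon)^{Cw\,d(\varepsilon/N)^2}.
\end{align}
\end{theorem}
\textit{\textbf{Proof.}} All inputs $v_i$ are bounded by $K+1$, so all states $\xi_i$ are bounded by a constant. Euler's method on the time grid therefore computes every $\phi_i$ and $\phi_{ij}$ within $C\eta$, using numbers of $O(\log(1/\eta))$ digits. There are at most $(1+\Delta)N$ terms in \eqref{eq:pair}. Thus the computed cost of every selection is within $CN\eta$ of its true cost, which is at least $J^*$.

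Consider the entries supplied by Theorem \ref{thm:list} for one optimal $z^*$. By \eqref{eq:pmp} they satisfy $|v_i-u_i^*|\le C\eta$, and Gronwall's inequality gives $|\xi_i-x_i^*|\le C\eta$. Their true cost is thus at most $J^*+CN\eta$. The algorithm minimizes the computed cost exactly. Hence both the computed minimum and the true cost of the output are within $C_1N\eta=\varepsilon$ of $J^*$, for a suitable $C_1$.

Since $r,k\le C/\eta$, each entry of a table takes a number of arithmetic operations polynomial in $1/\eta$. Elimination handles $O(N)$ cost tables, each indexed by the entries of at most $5w+5$ agents, and forwards each along fewer than $N$ edges. Theorem \ref{thm:list} now gives the first time bound, and \eqref{eq:dscale} gives \eqref{eq:time}. \hfill $\blacksquare$

\begin{remark}
On a tree with a fixed error $\varepsilon/N$ per agent, the number of arithmetic operations of each agent in Algorithm \ref{alg} is bounded independently of $N$, by \eqref{eq:dmax}. If the optimal control is unique, the output converges to it in $L^2$ as $\varepsilon\to0$. Indeed, the outputs form a minimizing family, so they converge weakly and their states converge uniformly, as in Appendix \ref{app:pmp}. Then $\int v'Rv\,dt$ converges too, which makes the convergence strong.
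\end{remark}

\subsection{Lower bounds}

A \emph{labeling problem} of range $r$ on $\mathcal G$ asks for labels $s_i\in\{1,\dots,M\}$ that satisfy $S\ge1$ constraints. Each constraint names two distinct agents at distance at most $r$ and lists the allowed pairs of their labels. The next lemma shows that smooth agents can enforce such constraints even when they are not neighbors.

\begin{lemma}\label{lem:embed}
There are constants $L,C_2$, depending only on $\Delta$, with the following property. Every labeling problem yields an instance on $\mathcal G$ with $n=4$, $m=1$, $T=2$, $R=I$ and any prescribed $u_{\max}\in[2,\infty]$ that satisfies Assumption \ref{ass}(a), and a number
\begin{align*}
\varepsilon_0\ge M^{-3}(2rS)^{-C_2r},
\end{align*}
such that:

(i) if the constraints can be satisfied, then $J^*=100N$;

(ii) every input with $J(u)\le100N+\varepsilon_0$ determines a satisfying labeling, computable in polynomial time when $u$ is piecewise constant.

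The dynamics can be evaluated in time polynomial in $N,M,S,r$ and the number of digits.
\end{lemma}
\textit{\textbf{Proof.}} See Appendix \ref{app:embed}. \hfill $\blacksquare$

\begin{theorem}\label{thm:hard}
There is $c>0$, depending only on $\Delta$, with the following property. Let $\varepsilon\le N^{-1/c}$. Let $D\ge2$ be either $\lfloor d(\varepsilon^c)\rfloor$ or the side of a given $D\times D$ grid minor of $\mathcal G$. Then 3-colorability of any graph with at most
\begin{align*}
c\,D\log(1/\varepsilon)
\end{align*}
vertices reduces, in time polynomial in $N/\varepsilon$, to finding an $\varepsilon$-optimal input for one instance on $\mathcal G$ of the kind in Lemma \ref{lem:embed}.
\end{theorem}
\textit{\textbf{Proof.}} Put $B=\lfloor\log(1/\varepsilon)/14\rfloor$. Then $9^{3B}\le\varepsilon^{-1/2}$, and $B\ge c\log(1/\varepsilon)$ if $c$ is small. Pad the graph to be colored with isolated vertices and split it into $D$ groups of $B$ vertices. We will build a labeling problem that is satisfiable exactly when this graph is 3-colorable, with
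\begin{align}\label{eq:need}
M\le9^B,\qquad(2rS)^{C_2r}\le\varepsilon^{-1/2}.
\end{align}
Then $\varepsilon\le\varepsilon_0$. By Lemma \ref{lem:embed}, colorability is decided by decoding an $\varepsilon$-optimal input and checking the labels.

Suppose first that $D=\lfloor d(\varepsilon^c)\rfloor$. Let $r_1$ be the least radius with $\beta(r_1)\ge D$. Then $D^{r_1}\le\varepsilon^{-c}$ by \eqref{eq:d}, and $r_1\le D$ because $\mathcal G$ is connected. Assign the groups to $D$ agents in one ball of radius $r_1$, and let a label be a coloring of a group. For every two of these agents, require the coloring of the union of their groups to be proper. Here $M=3^B$, $r=2r_1$ and $S\le D^2/2$. Hence $2rS\le D^4$ and
\begin{align*}
(2rS)^{C_2r}\le D^{8C_2r_1}\le\varepsilon^{-8C_2c},
\end{align*}
which gives \eqref{eq:need} for small $c$.

Suppose next that $X_{ab}$, $1\le a,b\le D$, are the connected branch sets of a grid minor. A label in $X_{ab}$ is a pair consisting of a coloring of group $a$ and a coloring of group $b$. Along a spanning tree of $X_{ab}$, require equal labels. On one edge from $X_{ab}$ to $X_{a,b+1}$ require equal first entries, and on one edge from $X_{ab}$ to $X_{a+1,b}$ require equal second entries. In all these constraints, allow only labels that color the union of their two groups properly and, if $a=b$, have equal entries.

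Each row then carries one coloring, as does each column, and the diagonal identifies the two. So the constraints are satisfiable exactly when a proper coloring exists. Here $M=9^B$, $r=1$ and $2S\le\Delta N$. As $2\le N\le\varepsilon^{-c}$, \eqref{eq:need} again holds for small $c$. \hfill $\blacksquare$

The polynomial grid theorem \cite{CC} states that every graph of treewidth $w$ has a square grid minor of side $\Omega(w^{c_0})$, for a universal $c_0>0$, and that such a minor can be found in randomized polynomial time. Also, $\varepsilon/N\ge\varepsilon^2$ and \eqref{eq:dscale} give $d(\varepsilon^c)\ge d(\varepsilon/N)^{c/2}$. The better of the two choices in Theorem \ref{thm:hard} therefore satisfies
\begin{align}\label{eq:both}
D\ge c'\big(w\,d(\varepsilon/N)\big)^{c'}
\end{align}
for some $c'=c'(\Delta)>0$. Thus the exponent in \eqref{eq:time} is bounded by a fixed polynomial in $D$, on every graph.

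We use ETH in its randomized form. By \cite{IPZ}, it implies that no bounded-error algorithm decides 3-colorability of graphs with $\nu$ vertices in time $2^{o(\nu)}$. In the corollaries, $\varepsilon=N^{-a}$ for a fixed integer $a\ge1$, and the upper bounds hold under Assumption \ref{ass}. The lower bounds assume ETH and $a\ge1/c$. They concern the class of Lemma \ref{lem:embed} and allow centralized, randomized algorithms.

\begin{corollary}\label{cor:three}
With these conventions, Problem \ref{prob} is solvable

(i) on chains in time $N^{O(\log N/\log\log N)}$, but not in time $N^{o(\log N/\log\log N)}$;

(ii) on trees in time $\exp\exp O(\sqrt{\log N})$, but not in time $\exp\exp o(\sqrt{\log N})$ on complete binary trees;

(iii) on square grids in time $\exp O(\sqrt N\log^3N)$, but not in time $\exp o(\sqrt N\log N)$.
\end{corollary}
\textit{\textbf{Proof.}} In Theorem \ref{thm:alg} we have $r_\eta=O(\log N/\log\log N)$. For chains use $\beta(r)\le2r+1$, and for trees use \eqref{eq:dmax}. For grids use $w\le\sqrt N$ and $\beta(r)\le(2r+1)^2$.

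For the lower bounds, note that $d(\varepsilon^c)\ge d(1/N)$. On any connected graph with $N$ large, the radius $r=\lfloor\log N/\log\log N\rfloor$ in \eqref{eq:d} gives $d(1/N)\ge r$. On a complete binary tree, $r=\lfloor\sqrt{\log_2N}\rfloor$ gives $d(1/N)\ge2^r$. On a grid take $D=\sqrt N$.

Given a graph with $\nu$ vertices, choose the smallest network of the family for which these estimates make Theorem \ref{thm:hard} applicable. Then $\nu$ is of order $\log^2N/\log\log N$, $2^{\sqrt{\log_2N}}\log N$ or $\sqrt N\log N$, respectively. In each case $N^{O(1)}=2^{o(\nu)}$. An algorithm with the excluded running time would thus decide colorability in time $2^{o(\nu)}$. \hfill $\blacksquare$

\begin{corollary}\label{cor:all}
Let $\mathcal G_N$, $N\ge2$, be connected graphs on $N$ vertices with degrees at most $\Delta$, constructible in time polynomial in $N$. Let $W_N=w\,d(\varepsilon/N)$. With the same conventions, Problem \ref{prob} on this family is

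(i) solvable in quasi-polynomial time $\exp((\log N)^{O(1)})$ if $\log W_N/\log\log N$ is bounded for large $N$;

(ii) not solvable in quasi-polynomial time if this ratio tends to infinity;

(iii) never solvable in polynomial time.
\end{corollary}
\textit{\textbf{Proof.}} Part (i) follows from \eqref{eq:time}. For (ii), suppose that time $\exp((\log N)^b)$ suffices, with $b\ge1$. Given $\nu$, take $N=\lceil\exp(\nu^{1/(2b)})\rceil$. By \eqref{eq:both}, Theorem \ref{thm:hard} applies for large $\nu$, and colorability is decided in time $\exp O(\sqrt\nu)$. Part (iii) holds because the lower bound for chains used only connectedness. \hfill $\blacksquare$

\begin{remark}
For a general graph, the upper and lower exponents agree only up to fixed powers. We do not treat coupled input weights, or unbounded inputs on graphs of exponential growth. The constants in the upper bound grow rapidly with $T$ and $L$, so Algorithm \ref{alg} establishes a complexity bound and is not proposed as a real-time solver.
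\end{remark}

\section{Application to multi-UGV system}\label{sec5}

Consider the vehicles studied in \cite{Li},
\begin{align*}
\dot r_{xi}=u_{i1}\cos\theta_i,\quad\dot r_{yi}=u_{i1}\sin\theta_i,\quad\dot\theta_i=u_{i2},
\end{align*}
with unconstrained inputs, $Q=2\mathcal L\otimes I_3$ and $R=0.01I$. Positions may be measured from the desired places in a formation. For a platoon or a ring with bounded initial errors, Assumption \ref{ass} holds, $w\le2$ and $\beta(r)\le2r+1$. By Theorem \ref{thm:alg}, the vehicles reach the global optimal cost within $N^{-a}$ in time $N^{O(\log N/\log\log N)}$.

This model also shows why the value function $V$ should not be assumed differentiable. On any connected graph, start vehicle 1 at $(0,Y,0)$ and all others at the origin. Replacing $u$ by $-u$ changes the signs of all $r_{xi}$ and $\theta_i$ and preserves all $r_{yi}$. Hence $J(-u)=J(u)$.

Now let vehicle 1 use the input $(-1,1)$ while the others rest. Then $r_{y1}(t)=Y-1+\cos t$, and as $Y\to\infty$,
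\begin{align*}
J(u)-J(0)=-2(\#\mathcal N_1)(T-\sin T)\,Y+O(1).
\end{align*}
For large $Y$ the zero input is therefore not optimal, and there are two distinct optimal inputs $\pm u^*$.

The cost of a fixed optimal input, as a function of the initial state, touches $V(0,\cdot)$ from above and has gradient $p^*(0)$. If $V(0,\cdot)$ were differentiable at this initial state, all optimal inputs would share the same $p^*(0)$. They would then coincide by \eqref{eq:pmp}. So $V$ is not differentiable there, while Theorem \ref{thm:alg} still applies.

\appendix

\section{Proof of Lemma \ref{lem:pmp}}\label{app:pmp}

For any input, Gronwall's inequality gives
\begin{align}\label{eq:gron}
\sup_t\|x_i(t)\|\le C\big(1+\|u_i\|_{L^2}\big).
\end{align}
A minimizing sequence is bounded in $L^2$, so its states are bounded and equicontinuous. Along a subsequence, the inputs converge weakly and the states uniformly. The limit solves \eqref{eq:sys}, which is affine in the input, and it is optimal by weak lower semicontinuity.

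The gradient of $J$ has components $R_iu_i+g_i(x_i)'p_i$, where
\begin{align}\label{eq:adj}
\dot p_i=-\sum_jQ_{ij}x_j-A_i(x_i,u_i)'p_i,\quad p_i(T)=0 .
\end{align}
The first-order condition on the convex set of admissible inputs gives $u_i^*=\mu_i(z_i^*)$, and hence $\dot z_i^*=F_i(z^*)$.

It remains to bound $z_i^*$. Put $e_j=\|u_j^*\|_{L^2}^2$. It suffices to show that all $e_j\le C$, because \eqref{eq:gron} then bounds the states, and Gronwall's inequality in \eqref{eq:adj} bounds the costates. This is immediate if $u_{\max}<\infty$.

Otherwise fix $i$, and let $E_r=\sum_{j\in\mathcal B_r(i)}e_j$. Switch off the inputs in $\mathcal B_r(i)$, keep the others, and call the resulting state $\tilde x$. Optimality and the convexity of $x'Qx$ give
\begin{align*}
\frac{E_r}{2L}\le-\int_0^T(x^*-\tilde x)'Q\tilde x\,dt .
\end{align*}
For $j\in\mathcal B_r(i)$ we have $\|x_j^*-\tilde x_j\|\le C(1+\sqrt{e_j})$ and $\|\tilde x_j\|\le C$. For the other agents, $x_j^*=\tilde x_j$ and $\|\tilde x_j\|\le C(1+\sqrt{e_j})$. Only agents in $\mathcal B_{r+1}(i)$ enter the integral. Young's inequality and the degree bound yield
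\begin{align*}
\frac{E_r}{2L}\le\frac{E_r}{4L}+C\big(\beta(r+1)+E_{r+1}-E_r\big).
\end{align*}
Thus $E_r\le\vartheta(E_{r+1}+\beta(r+1))$ for a constant $\vartheta<1$. The sequence $E_r$ is bounded because the graph is finite. Iterating and using Assumption \ref{ass}(b),
\begin{align*}
e_i=E_0\le\sum_{r\ge1}\vartheta^r\beta(r)\le C .
\end{align*}
\hfill $\blacksquare$

\section{Proof of Theorem \ref{thm:list}}\label{app:list}

Fix an optimal $z^*$. We choose seeds for all agents so that every $z_i^r$ is close to $z_i^*$. Take $q_i\in\mathcal P$ with $|q_i-p_i^*(0)|\le\eta$, and define
\begin{align*}
e_l(t)&=\max_i|z_i^l(t)-z_i^*(t)|,\\
D_i^l(t)&=\int_0^t\big[F_i(z^*)-F_i(z^{l-1})\big]d\tau .
\end{align*}
Then $e_0\le\rho$. The map $\Pi$ is nonexpansive and fixes $z_i^*(t)$. Moreover, $|z_i^*(t)-z_i^*(\underline t)|\le\eta$ by the choice of the time grid. Adding the errors from $q_i$ and from rounding, we obtain
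\begin{align}\label{eq:err}
|z_i^l(t)-z_i^*(t)|\le3\eta+|D_i^l(\underline t)-c_i^l(\underline t)| .
\end{align}
Every table has at most $(\#\Sigma)^{\beta(r-1)}$ entries. There are two cases.

\emph{Case 1: $(r,k)=(r_\eta,0)$.} Here \eqref{eq:err} gives $e_l(t)\le3\eta+K\int_0^te_{l-1}\,d\tau$. By induction,
\begin{align*}
e_r(t)\le3\eta\exp(KT)+\rho\,(KT)^r/r! .
\end{align*}
For large $C_0$ we have $r\ge3KT\sqrt{2+\Lambda}$. Since $r!\ge(r/3)^r$, it follows that $(KT)^r/r!\le(2+\Lambda)^{-r/2}\le\eta$. So $e_r\le C\eta$. The tables have at most $(C/\eta)^{n\beta(r_\eta)}$ entries, as required.

\emph{Case 2: $(r,k)$ is given by \eqref{eq:rk}.} Write $d=d(\eta)$. We choose the corrections round by round so that $e_l\le\delta_l$. This holds for $l=0$. If it holds for $l-1$, each coordinate $D$ of $D_i^l$ vanishes at $0$ and is Lipschitz with constant $\lambda=K\delta_{l-1}$.

Build the corresponding coordinate $c$ of $c_i^l$ from left to right. On each of the $k$ intervals, use slope $\lambda$ if $D\ge c$ at the left endpoint, and slope $-\lambda$ otherwise. In the first case $D-c$ starts nonnegative and has derivative in $[-2\lambda,0]$. The second case is symmetric. By induction over the intervals,
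\begin{align*}
|D-c|\le2\lambda T/k\le\delta_{l-1}/d\quad\text{on }[0,T].
\end{align*}
As $d\ge2$, \eqref{eq:err} gives $e_l\le3\eta+\delta_{l-1}/d\le\delta_l$. Finally $d^{-r}\le\eta$, so $e_r\le(6+\rho)\eta$.

To count the entries, we claim that $\beta(r-1)\le d$. This is clear if $r=1$. Otherwise $r-1<\Lambda/\log d$, so $\eta^{-1/(r-1)}>d$, and the claim follows from \eqref{eq:d}. Since $k\le Cd$ and $r\le C\Lambda$,
\begin{align*}
\log\#\Sigma\le n\log(C/\eta)+nkr\log4\le Cd\Lambda .
\end{align*}
The tables therefore have at most $\eta^{-Cd^2}$ entries. \hfill $\blacksquare$

\section{Proof of Lemma \ref{lem:embed}}\label{app:embed}

Symbols introduced here are local to this appendix. During $[0,1]$, each agent chooses a number that encodes its label. During $[1,2]$, each constraint has a time slot in which one of its agents sends its number to the other, who tests the pair. A local running cost refunds the energy spent on choosing and sending. The proof has five steps.

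\emph{Step 1: pulses.} Fix a $C^3$ piecewise polynomial $\varphi:\mathbb R\to[0,1]$, with rational data, that equals $1$ on $[-\frac14,\frac14]$ and vanishes outside $(-\frac12,\frac12)$. Put
\begin{align*}
\alpha(t)=\varphi(t-\tfrac12),\quad A=\int_0^1\alpha^2dt,\quad b(a)=a\varphi(a/4).
\end{align*}
Then $\frac12\le A\le1$ and $|b(a)|\le\min\{|a|,2\}$, and $b(a)=a$ for $|a|\le1$. Set
\begin{align*}
&q=2r+4,\qquad\gamma=S^{-2},\\
&\Gamma=(\Delta+2)\gamma^{-2}\big(4S(2q+1)\big)^2,\\
&\lambda=2^{-q}\Gamma^{-r-4},\qquad\sigma=2^{-q-3}\lambda .
\end{align*}
Split $[1,2]$ into equal slots $I_1,\dots,I_S$ with midpoints $t_e$, and write $\tau_e(t)=4S(t-t_e)$. The \emph{core} of $I_e$ is the set where $|\tau_e|\le1$.

For constraint $e$, choose a shortest path $v_0,\dots,v_\ell$ between its two agents. It has $1\le\ell\le r$ and no chords. Call $v_\ell$ the \emph{sender}, $v_0$ the \emph{receiver}, and $v_0,\dots,v_{\ell-1}$ the \emph{relays}. Let $\mathcal R_e$ be the set of allowed pairs $(s_{v_0},s_{v_\ell})$.

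Let $\pi_{e,0}=\lambda\tau_e(1-\tau_e^2)^q$ on the core and $\pi_{e,0}=0$ elsewhere. With $\pi_{e,-1}=0$, define for $0\le j<\ell$
\begin{align}\label{eq:rec}
\pi_{e,j+1}=\deg(v_j)\pi_{e,j}-\pi_{e,j-1}-\gamma^{-2}\ddot\pi_{e,j}.
\end{align}
Each $\pi_{e,j}$ is supported in the core, is odd about $t_e$, and is of class $C^{q-1-2j}\subseteq C^3$.

On the core, $\pi_{e,j}$ is a polynomial in $\tau_e$ of degree at most $2q+1$. Measure it by the sum of the absolute values of its coefficients, which is $2^q\lambda$ for $j=0$. A time derivative multiplies this norm by at most $4S(2q+1)\le\Gamma$. A step of \eqref{eq:rec} multiplies the largest norm so far by at most $\Gamma$. Hence
\begin{align}\label{eq:small}
|\pi_{e,j}|,\ |\dot\pi_{e,j}|,\ |\ddot\pi_{e,j}|,\ |\pi^{(3)}_{e,j}|\le1/\Gamma .
\end{align}

\emph{Step 2: transmission.} Define
\begin{align*}
\chi_i(t)&=\sum_{e:\ i\text{ is a relay}}\gamma\,\varphi(\tau_e(t)/4),\\
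\varpi_i(t)&=\sum_{e:\ i\text{ is the sender}}\dot\pi_{e,\ell}(t).
\end{align*}
The $e$th term of $\chi_i$ is supported in $I_e$ and equals $\gamma$ on its core. The first three states of agent $i$ start at zero and obey
\begin{align}\label{eq:three}
\dot\theta_i&=1,\qquad\dot a_i=\alpha(\theta_i)u_i,\nonumber\\
\dot y_i&=\varpi_i(\theta_i)b(a_i)+\chi_i(\theta_i)u_i .
\end{align}
Thus $\theta_i=t$, $y_i=0$ on $[0,1]$, and $a_i$ is constant on $[1,2]$. Write $b_i=b(a_i(1))$. By the Cauchy-Schwarz inequality,
\begin{align}\label{eq:choose}
\frac12\int_0^1u_i^2dt\ge\frac{a_i(1)^2}{2A}\ge\frac{b_i^2}{2A}.
\end{align}

For fixed $b_1,\dots,b_N$, consider
\begin{align*}
P(u)=\frac12\int_1^2(u'u+y'\mathcal Ly)\,dt .
\end{align*}
We exhibit its minimizer. On $I_e$ put
\begin{align*}
\hat y_{v_j}&=b_{v_\ell}\pi_{e,j}\quad(0\le j\le\ell),\\
\hat u_{v_j}&=b_{v_\ell}\dot\pi_{e,j}/\gamma\quad(0\le j<\ell),
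\end{align*}
and let all other components be zero. This pair solves the last equation of \eqref{eq:three}.

Let $\hat p(t)=\int_t^2\mathcal L\hat y\,ds$. The pulses are odd, so $\hat p$ vanishes at the ends of every slot. For a relay $v_j$ on $I_e$, \eqref{eq:rec} and the absence of chords give
\begin{align*}
(\mathcal L\hat y)_{v_j}=b_{v_\ell}\gamma^{-2}\ddot\pi_{e,j},\qquad
\hat p_{v_j}=-b_{v_\ell}\gamma^{-2}\dot\pi_{e,j}.
\end{align*}
For every other agent, $\chi_i=\hat u_i=0$ on $I_e$. So $\hat u_i=-\chi_i\hat p_i$ on $[1,2]$ for all $i$. Integrating by parts, for any input $u$,
\begin{align*}
\int_1^2(\mathcal L\hat y)'(y-\hat y)\,dt&=\int_1^2\sum_i\hat p_i\chi_i(u_i-\hat u_i)\,dt\\
&=-\int_1^2\hat u'(u-\hat u)\,dt .
\end{align*}
The linear terms in the expansion of $P$ about $\hat u$ therefore cancel.

Slot $e$ contributes $E_eb_{v_\ell}^2$ to $P(\hat u)$, where $E_e$ does not depend on the $b_i$. By \eqref{eq:small} and $\|\mathcal L\|\le2\Delta$,
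\begin{align*}
0\le E_e\le\frac{r+2\Delta(r+1)}{2S(\gamma\Gamma)^2}\le\frac1S .
\end{align*}
Let $\kappa_i\in[0,1]$ be the sum of $E_e$ over the constraints with sender $i$. We have shown that
\begin{align}\label{eq:send}
P(u)\ge\sum_i\kappa_ib_i^2+\frac12\|u-\hat u\|_{L^2(1,2)}^2,
\end{align}
with equality at $u=\hat u$. Since $|\chi_i|\le1$, we also have
\begin{align}\label{eq:close}
|y_i(t)-\hat y_i(t)|\le\|u-\hat u\|_{L^2(1,2)},\quad t\in[1,2].
\end{align}

\emph{Step 3: tests.} Define
\begin{align*}
G_e(t,a,y)&=\sum_{(j,k)\in\mathcal R_e}\varphi\big(Mb(a)-j\big)\\
&\qquad\qquad\times\varphi\Big(\frac{My-k\pi_{e,0}(t)}{\sigma}\Big),\\
W_e(t,a,y)&=\Big(\frac\sigma M\Big)^3\varphi\big(4\tau_e(t)-\tfrac32\big)\,(1-G_e).
\end{align*}
The function $W_e$ vanishes outside the window $\frac14\le\tau_e\le\frac12$. In this window,
\begin{align}\label{eq:sep}
\pi_{e,0}\ge\tfrac14(\tfrac34)^q\lambda\ge2\sigma .
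\end{align}
There, the terms of $G_e$ have supports with disjoint interiors, so $0\le G_e\le1$ and $W_e\ge0$.

The arguments of $\varphi$ in $W_e$ have derivatives of orders one to three bounded by an absolute constant times $M/\sigma$. Hence the derivatives of $W_e$ up to order three are bounded by an absolute constant.

\emph{Step 4: the instance.} Put
\begin{align*}
h_i(t,a,y)={}&\sum_{e:\ i\text{ is the receiver}}W_e(t,a,y)\\
&-\Big(\frac1{2A}+\kappa_i\Big)\frac{\alpha(t-1)^2}{A}\,b(a)^2 .
\end{align*}
The slots are disjoint, so $-16\le h_i\le1$. Thus $\psi_i=\sqrt{100+2h_i}$ has derivatives up to order three bounded by an absolute constant.

Let $\tilde f_i,\tilde g_i$ be the drift and the input field in \eqref{eq:three}. Add a fourth state $\zeta_i$ with $\zeta_i(0)=10$ by setting
\begin{align*}
f_i=\begin{pmatrix}\tilde f_i\\ \nabla\psi_i'\tilde f_i\end{pmatrix},\qquad
g_i=\begin{pmatrix}\tilde g_i\\ \nabla\psi_i'\tilde g_i\end{pmatrix}.
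\end{align*}
Then $\zeta_i=\psi_i(\theta_i,a_i,y_i)$ along every trajectory. Take $R=I$, and define $Q$ by
\begin{align*}
x'Qx=y'\mathcal Ly+\sum_i\zeta_i^2 .
\end{align*}
By \eqref{eq:small} and $\gamma=S^{-2}$, Assumption \ref{ass}(a) holds with $L$ depending only on $\Delta$. Apart from one square root, all building blocks are piecewise polynomial with rational data of polynomial length. So the dynamics can be evaluated in the stated time.

\emph{Step 5: the gap.} Since $\frac12\zeta_i^2=50+h_i$,
\begin{align*}
J(u)={}&100N+\frac12\int_0^1u'u\,dt+P(u)\\
&-\sum_i\Big(\frac1{2A}+\kappa_i\Big)b_i^2+\sum_e\int_{I_e}W_e\,dt,
\end{align*}
where $W_e$ is evaluated along the trajectory of its receiver. By \eqref{eq:choose} and \eqref{eq:send},
\begin{align}\label{eq:gap}
J(u)-100N\ge{}&\frac12\|u-\hat u\|_{L^2(1,2)}^2\nonumber\\
&+\sum_e\int_{I_e}W_e\,dt\ \ge0 .
\end{align}

Suppose that labels $s_i$ satisfy all constraints. Use $u_i=s_i\alpha/(MA)$ on $[0,1]$ and $u=\hat u$ on $[1,2]$. Then $|u_i|\le2$ and $b_i=s_i/M$, and both \eqref{eq:choose} and \eqref{eq:send} are equalities. In the window of constraint $e$, the term $(j,k)=(s_{v_0},s_{v_\ell})$ of $G_e$ equals one, so $W_e=0$. Hence $J(u)=100N$, which proves (i).

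For (ii), put
\begin{align*}
\varepsilon_0=\frac{1}{64S}\Big(\frac\sigma M\Big)^3 .
\end{align*}
As $1/\sigma=2^{2q+3}\Gamma^{r+4}$, this satisfies the stated bound. Let $J(u)\le100N+\varepsilon_0$, and let $s_i$ be an element of $\{1,\dots,M\}$ nearest to $Mb_i$. These labels are computed from $a_i(1)=\int_0^1\alpha u_i\,dt$.

Fix a constraint $e$. The factor $\varphi(4\tau_e-\frac32)$ equals one on an interval of length $1/(32S)$. If $G_e$ vanished along the trajectory on that whole interval, then $\int W_e\,dt\ge2\varepsilon_0$, contradicting \eqref{eq:gap}. So there are a time $t$ in the window and a pair $(j,k)\in\mathcal R_e$ with
\begin{align*}
|Mb_{v_0}-j|<\frac12,\qquad|My_{v_0}(t)-k\pi_{e,0}(t)|<\frac\sigma2 .
\end{align*}
By \eqref{eq:close} and \eqref{eq:gap},
\begin{align*}
M|y_{v_0}(t)-b_{v_\ell}\pi_{e,0}(t)|\le M\sqrt{2\varepsilon_0}\le\sigma/2 .
\end{align*}
With \eqref{eq:sep}, this gives $|Mb_{v_\ell}-k|<1/2$. Therefore $(s_{v_0},s_{v_\ell})=(j,k)\in\mathcal R_e$, and every constraint is satisfied. \hfill $\blacksquare$

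\end{document}
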